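\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{\bf Subsystems of linearizable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which dynamical systems occur as subsystems of a smoothly linearizable system, that is, of a system with coordinates consisting of generalized Koopman eigenfunctions. If the Jacobian of the large system is diagonalizable, its subsystems are again locally linearizable. In general there is no local restriction at all. Near an equilibrium, every $C^\infty$ vector field on $\R^n$ becomes $C^\infty$ linearizable once an explicit linear filter, depending only on its Jacobian, is attached downstream. No hyperbolicity, non-resonance or Diophantine condition is needed. The filter has $(3k-1)n$ states, where $k$ is the size of the largest Jordan block of the Jacobian. For $k=1$ this is $2n$, and we give stable quadratic systems that need at least $2n-5$ added states. Allowing nonlinear added dynamics, we prove that a $C^\infty$ vector field on $\R^n$ is a subsystem of a globally $C^\infty$ linearizable system if and only if it is complete and has a zero. Both existence results fail for analytic conjugacies.
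\end{abstract}

\textbf{keywords:} Koopman theory, subsystem, factor system, principal eigenfunction, resonance, smooth linearization

\section{Introduction}

For a differential equation $\dot x=f(x)$ with flow $\varphi_t$, the Koopman operators act on observables by $T_tg=g\circ\varphi_t$. They give the most complete description of the dynamics when finitely many generalized eigenfunctions form a coordinate system, because the equation is linear in these coordinates.

Schlosser and Korda \cite{SK} relate the Koopman operators of a system to those of its \emph{subsystems}, which are groups of states that evolve independently of the remaining ones. Eigenfunctions always pass from a subsystem to the whole system. For a globally exponentially stable equilibrium with simple, non-resonant eigenvalues they also prove a converse: if a family of subsystems covers all states, every principal eigenfunction comes from one of them \cite[Theorem 2, Corollary 1]{SK}. Under these assumptions the system and its subsystems are all linearizable. This suggests the following question.
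\begin{center}
\emph{If a system is linearizable, what can its subsystems be?}
\end{center}
One might expect that they are linearizable, since states lying downstream of a subsystem have no influence on it. We show that locally they are arbitrary. If $f$ is smooth, $f(0)=0$ and $A=Df(0)$ is diagonalizable, then the cascade
\begin{equation}\label{eq:intro}
\dot x=f(x),\qquad \dot x^1=Ax^1+x,\qquad \dot x^2=Ax^2+x^1
\end{equation}
is smoothly linearizable near the origin. For other matrices $A$ a longer cascade works (Theorem \ref{thm:local}). This includes resonant saddles, Hopf points and elliptic points of Hamiltonian systems. Globally, with nonlinear added dynamics, the only restrictions are that $f$ is complete and has a zero (Theorem \ref{thm:global}). The number $2n$ of added states in (\ref{eq:intro}) is optimal in the worst case up to an additive constant (Theorem \ref{thm:lower}).

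The known smooth linearization theorems depend on the spectrum. Sternberg's theorem \cite{Sternberg}, and the existence results for smooth principal eigenfunctions in \cite{KR}, assume hyperbolicity and non-resonance. Takens \cite{Takens} allows a center manifold but leaves the dynamics on it nonlinear. Without these assumptions one has had to give up smoothness at the equilibrium. This is the case for the topological linearization of asymptotically stable equilibria in \cite{KS}, and for the logarithmic transformations that remove resonant terms in \cite{WSS}.

Closest to our work is linearization by increasing the dimension. A normal form with finitely many resonances is the restriction of a linear system to an invariant manifold \cite{Walcher,Gaeta}. With infinitely many resonances, that construction leaves a nonlinear equation behind \cite{GW}. Global embeddings into linear systems are characterized in \cite{KA} for compact state spaces and for basins of attraction. On a connected state space they are ruled out by any compact attractor that is not global; see also \cite{LOS}. In these works the nonlinear system is mapped \emph{into} a linear one. The notion of a subsystem reverses the arrow and maps a linear system \emph{onto} the nonlinear one, as in the classical treatment of the Riccati equation. To our knowledge, it has not been observed that the obstructions to smooth linearization then disappear.

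The local proof has an algebraic and an analytic part. The filter resonates with the system and so creates long Jordan blocks. We use the $\mathfrak{sl}_2$ description of normal forms due to Cushman and Sanders \cite{CS} to show that these blocks absorb all nonlinear terms. The same blocks make trajectories drift away from the equilibrium, and this drift replaces hyperbolicity when we pass from power series to smooth maps.

\section{Notations}

Smooth means $C^\infty$. Vector spaces are real and finite dimensional, and $\|\cdot\|$ is a Euclidean norm or the induced operator norm. A smooth map is \emph{flat} on a set if it vanishes there together with all its derivatives. We use Borel's lemma in the following form: a formal power series in $w$, whose coefficients are smooth functions of $y$ on a common closed ball, is the Taylor series along $\{w=0\}$ of a smooth function of $(y,w)$.

For a linear map $L$ on a space $Z$ we write $L=S+N$ for its decomposition into commuting semisimple and nilpotent parts. The \emph{index} of $L$ is the least $k\geq1$ with $N^k=0$. Diagonalizable means diagonalizable over $\mathbb C$, that is, $k=1$. We set
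\[
\cL u(z):=Du(z)Lz,\qquad \cN u(z):=Du(z)Nz.
\]
We split $Z=Y\oplus W^s\oplus W^u$ according to the eigenvalues with zero, negative and positive real part, and write $W=W^s\oplus W^u$ and $z=y+w=y+w^s+w^u$. The inner product is chosen so that this splitting is orthogonal, $e^{tS}$ is isometric on $Y$, and for some $\gamma>0$
\begin{equation}\label{eq:adapted}
\langle Lw^s,w^s\rangle\leq-2\gamma\|w^s\|^2,\qquad \langle Lw^u,w^u\rangle\geq2\gamma\|w^u\|^2 .
\end{equation}
The subspace $K:=Y\cap\ker N$ is the union of the bounded orbits of $e^{tL}$.

\section{Setting and preliminary definitions}

We consider $\dot x=f(x)$ for a smooth vector field $f$ on $\R^n$, or on a neighborhood of the origin. We call $f$ \emph{complete} if its flow $\varphi_t$ is defined everywhere for all $t\in\R$. Let $\Pi_I$ be the projection onto the coordinates in an index set $I$. As in \cite{SK}, the set $I$ \emph{induces a subsystem} $F_I$ of a vector field $F$ if $\Pi_I\circ F=F_I\circ\Pi_I$.

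\begin{definition}
An \emph{extension} of $f$ by $m$ states is a smooth vector field $F$ on (an open subset of) $\R^{n+m}$ with $\Pi\circ F=f\circ\Pi$, where $\Pi$ is the projection onto the first $n$ coordinates.
\end{definition}

\begin{definition}
A vector field $F$ with $F(0)=0$ is \emph{locally linearizable} if
\begin{equation}\label{eq:conj}
D\Phi(z)Lz=F(\Phi(z))
\end{equation}
holds near $0$ for $L=DF(0)$ and a smooth map $\Phi$ with $\Phi(0)=0$ and $D\Phi(0)=\mathrm{Id}$. A vector field $F$ on a Euclidean space is \emph{globally linearizable} if (\ref{eq:conj}) holds for some matrix $L$ and some smooth diffeomorphism $\Phi$ of the whole space.
\end{definition}

The components of $\Phi^{-1}$ span a space on which the Koopman generator acts by $L$. In particular, if $\ell$ is a left eigenvector of $L$, then $\ell\circ\Phi^{-1}$ is a \emph{principal eigenfunction}, meaning an eigenfunction with non-zero derivative at the equilibrium.

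The following example has the sparsity graph $x_2\leftarrow x_1\rightarrow x_3$ of the basic example in \cite{SK}:
\begin{equation}\label{eq:example}
\dot x_1=-x_1,\qquad \dot x_2=-2x_2+x_1^2,\qquad \dot x_3=-x_3+x_1 .
\end{equation}
The subsystem induced by $\{1,2\}$ has no smooth principal eigenfunction with eigenvalue $-2$. Indeed, for $g=x_2+\alpha x_1^2+\ldots$ the coefficient of $x_1^2$ in $\dot g=-2g$ gives $1-2\alpha=-2\alpha$. There is only the less regular eigenfunction $x_2+x_1^2\log|x_1|$ and others like it. In the whole system, however, $g=x_2-x_1x_3$ satisfies $\dot g=-2g$, so (\ref{eq:example}) is linear in the coordinates $(x_1,g,x_3)$. Both $-\log|x_1|$ and $x_3/x_1$ measure time along trajectories, but only the second becomes smooth after multiplication by $x_1^2$.

\section{Linearizability of subsystems and of extensions}

The Jacobian of (\ref{eq:example}) has a Jordan block. The next proposition shows that this is necessary.

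\begin{proposition}\label{prop:inherit}
Let $F$ be locally linearizable and let $DF(0)$ be diagonalizable. Then every subsystem of $F$ is locally linearizable.
\end{proposition}

\begin{proof}
Let $I$ induce a subsystem. From $\Pi_IL=DF_I(0)\Pi_I$ we see that $\ker\Pi_I$ is invariant under $L$. Since $L$ is semisimple, there is an invariant complement $E$. The map $\iota:=(\Pi_I|_E)^{-1}$ satisfies $L\iota=\iota DF_I(0)$. Hence $\Pi_I\circ\Phi\circ\iota$ linearizes $F_I$.
\end{proof}

Our first main result says that without this assumption nothing is inherited.

\begin{theorem}\label{thm:local}
Let $f$ be smooth near $0\in\R^n$ with $f(0)=0$. Let $A=Df(0)$ have index $k$ and let $r\geq3k-1$. Then the extension
\begin{equation}\label{eq:cascade}
\dot x^0=f(x^0),\qquad \dot x^j=Ax^j+x^{j-1}\quad(j=1,\ldots,r)
\end{equation}
on $Z=\R^{(r+1)n}$ is locally linearizable.
\end{theorem}

The proof occupies the next two subsections.

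\subsection{Removing the resonant terms}

\begin{lemma}\label{lem:formal}
Under the assumptions of Theorem \ref{thm:local}, a smooth local change of coordinates tangent to the identity transforms (\ref{eq:cascade}) into $\dot z=Lz+R(z)$ with $R$ flat on $\ker N$.
\end{lemma}

\begin{proof}
Write (\ref{eq:cascade}) as $F(z)=Lz+G(z)$ with $G(z)=(f(x^0)-Ax^0,0,\ldots,0)$. On $Z=\R^n\otimes\R^{r+1}$ we have
\[
S=S_A\otimes\mathrm{Id},\qquad N=N_A\otimes\mathrm{Id}+\mathrm{Id}\otimes J,
\]
where $A=S_A+N_A$ and $J$ shifts each layer to the next one. Applying the same linear change of coordinates to all layers, we may assume that $A$ is in real Jordan form.

\emph{Weights.} A shift $e_1\mapsto e_2\mapsto\cdots\mapsto e_l\mapsto0$ is the lowering operator of a representation of $\mathfrak{sl}_2$ whose diagonal operator is $\mathrm{diag}(l-1,l-3,\ldots,1-l)$. We apply this to $J$ and to each Jordan block of $A$, treating the two real coordinates of a complex coordinate alike. The tensor product gives matrices $H,N^+$ on $Z$ that commute with $S$ and satisfy
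\[
[H,N]=-2N,\qquad [H,N^+]=2N^+,\qquad [N^+,N]=H .
\]
The matrix $H$ is diagonal. We call its entry $\omega_i$ the weight of the coordinate $z_i$. Then
\begin{equation}\label{eq:weights}
|\omega_i-(r-2j)|\leq k-1\quad\text{if $z_i$ belongs to the layer $x^j$.}
\end{equation}
A monomial $z^\alpha$ gets the weight $\alpha\cdot\omega$, and a vector monomial $z^\alpha e_i$ gets the weight $\alpha\cdot\omega-\omega_i$. A power series has weight $\geq a$ if all its monomials do.

Let $\mathcal P$ be the space of homogeneous polynomial maps $Z\to Z$ of a fixed degree, and let $\mathcal P_{\geq a}$ consist of those of weight $\geq a$. The formula $\varrho(X)h(z):=Xh(z)-Dh(z)Xz$ defines a Lie algebra representation of $\mathfrak{gl}(Z)$ on $\mathcal P$. We claim that
\begin{equation}\label{eq:onto}
\mathcal P_{\geq2}\subset\varrho(L)\,\mathcal P_{\geq0}.
\end{equation}
The operator $\varrho(H)$ multiplies each monomial by minus its weight, so $\varrho(N)$ raises the weight by $2$. Since $\varrho(S)$ is semisimple and commutes with $\mathfrak{sl}_2$, the space $\mathcal P$ is the direct sum of the $\mathfrak{sl}_2$-modules $\ker\varrho(S)$ and $\mathrm{im}\,\varrho(S)$. On the image, $\varrho(L)$ is invertible and maps the subspace of weight $\geq2$ into itself, hence onto itself. On the kernel, $\varrho(L)=\varrho(N)$. In a finite dimensional $\mathfrak{sl}_2$-module, an eigenvector of the diagonal operator with eigenvalue $-a<0$ is the image under the lowering operator of one with eigenvalue $2-a$, as one sees in each irreducible summand. This proves (\ref{eq:onto}).

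\emph{The formal solution.} We construct $\hat\Phi=z+\Phi_2+\Phi_3+\ldots$, with $\Phi_d$ homogeneous of degree $d$ and of weight $\geq0$. In degree $d$, equation (\ref{eq:conj}) reads
\begin{equation}\label{eq:homological}
-\varrho(L)\Phi_d=\text{terms of degree $d$ in }G(z+\Phi_2+\ldots+\Phi_{d-1}).
\end{equation}
Suppose that $\Phi_2,\ldots,\Phi_{d-1}$ have weight $\geq0$. By (\ref{eq:weights}), the $x^0$-components of $z+\Phi_2+\ldots+\Phi_{d-1}$ are polynomials of weight $\geq r-k+1>0$. The map $G$ depends only on these components, vanishes to second order, and takes values in the layer $x^0$. So the right-hand side of (\ref{eq:homological}) has weight at least
\[
2(r-k+1)-(r+k-1)=r-3k+3\geq2 .
\]
By (\ref{eq:onto}) there is a solution $\Phi_d$ of weight $\geq0$, and the induction continues.

\emph{A smooth realization.} Let $z_-$ be the coordinates of negative weight, let $z_+$ be the others, and put $Z_-=\{z_+=0\}$. The weights in each component of $\hat\Phi$ are bounded below. Hence each monomial in $z_+$ occurs together with only finitely many monomials in $z_-$. In other words, the components of $\hat\Phi$ lie in $\R[z_-][[z_+]]$. By Borel's lemma, $\hat\Phi$ is the Taylor series along $Z_-$ of a smooth map $\Phi$ defined near $0$.

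The $x^0$-components of $\hat\Phi$ have positive weight, so those of $\Phi$ vanish on $Z_-$. Therefore the Taylor series of $G\circ\Phi$ along $Z_-$ is obtained by substituting $\hat\Phi$ into the Taylor series of $G$ at the origin. It follows that $F\circ\Phi-\cL\Phi$ is flat on $Z_-$. So is the new nonlinearity $R=(D\Phi)^{-1}(F\circ\Phi-\cL\Phi)$.

Finally, $Nz=0$ implies $x^{r-j}=(-N_A)^jx^r$, which vanishes for $j\geq k$. By (\ref{eq:weights}), the coordinates in the remaining layers have weight at most $3k-3-r<0$. Thus $\ker N\subset Z_-$.
\end{proof}

\subsection{Removing the flat terms}

At a non-hyperbolic equilibrium, a perturbation that is flat at the origin can change the dynamics. Lemma \ref{lem:formal} gives more, namely flatness on all bounded orbits of the linear part. We show that this is enough, beginning with the center directions. There we integrate along trajectories. Since these can leave a neighborhood of the origin and come back, we damp their contribution outside a ball, as is done with absorbing potentials in scattering theory.

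\begin{lemma}\label{lem:center}
Let $L$ be a linear map on $Y$ with purely imaginary spectrum, let $K=\ker N$, and let $\B$ be the closed unit ball of $Y$. Let $B$ be any linear map on a space $E$.
\begin{enumerate}
\item If $v:Y\to E$ is smooth, supported in $\B$ and flat on $K$, then $\cL u-Bu=v$ has a smooth solution on $\B$ that is flat on $K$.
\item If $\cR:Y\times E\to E$ is smooth near the origin and flat on $K\times\{0\}$, then $\cL u-Bu=\cR(y,u)$ has a smooth solution near $0$ that is flat on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d(y)=\|Ny\|$, which is comparable to the distance from $y$ to $K$. Choose a smooth $\beta\geq0$ with $\beta=0$ on $\B$ and $\beta(y)=\|y\|^2$ for $\|y\|\geq2$. Define
\[
\theta_t(y):=\exp\Big(-\Big|\int_0^t\beta(e^{\tau L}y)\,d\tau\Big|\Big).
\]
On $\B$, each $y$-derivative of $\theta_t$ is bounded by $\theta_t$ times a polynomial in $|t|$. We claim that for every $q\in\mathbb N$
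\begin{equation}\label{eq:decay}
\theta_t(y)\,d(e^{tL}y)^q\leq C_q(1+|t|)^{-q}\qquad(y\in\B,\ t\in\R).
\end{equation}
This is clear for $|t|\leq1$. For $|t|\geq1$, consider the polynomial $p(\tau)=e^{\tau tN}y$ and put $\mu=\max_{[0,1]}\|p\|$. All norms on polynomials of bounded degree are equivalent, and $e^{tS}$ is isometric. Hence
\[
|t|\,d(e^{tL}y)=\|p'(1)\|\leq C\mu,\qquad \int_0^1\|p\|^2\,d\tau\geq c\mu^2
\]
with $c>0$. Since $\beta(y)\geq\max(0,\|y\|^2-4)$, we get $\theta_t(y)\leq e^{4-c\mu^2}$. The function $\mu^qe^{-c\mu^2}$ is bounded, and (\ref{eq:decay}) follows.

1. Let $P_-$ and $P_+$ be the spectral projections of $B$ for the eigenvalues with real part $\leq0$ and $>0$. Put $\Gamma(t)=e^{-tB}P_-$ for $t<0$ and $\Gamma(t)=-e^{-tB}P_+$ for $t>0$. This kernel grows at most polynomially. Set
\[
\mathcal Gv(y):=\int_\R\Gamma(t)\,\theta_t(y)\,v(e^{tL}y)\,dt\qquad(y\in\B).
\]
Every derivative of $v$ is $O(d^q)$ for all $q$. By (\ref{eq:decay}) we may therefore differentiate under the integral arbitrarily often. So $u=\mathcal Gv$ is smooth, and it is flat on $K$ because $K$ is invariant. For $\|y\|<1$ and small $s$ we have $\theta_t(e^{sL}y)=\theta_{t+s}(y)$, and thus
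\[
u(e^{sL}y)=\int_\R\Gamma(t-s)\,\theta_t(y)\,v(e^{tL}y)\,dt .
\]
Differentiating at $s=0$ gives $\cL u=Bu+v$.

2. By rescaling we may replace $\cR$ with $\varepsilon^{-1}\cR(\varepsilon y,\varepsilon u)$. As $\varepsilon\to0$, this map tends to zero with all derivatives on bounded sets. Taylor's formula at the nearest point of $K\times\{0\}$ gives
\begin{equation}\label{eq:small}
\|D^j\cR(y,u)\|\leq c_{j,q}(\varepsilon)\,d(y)^q\quad\text{for }y\in\B,\ \|u\|\leq d(y),
\end{equation}
where $c_{j,q}(\varepsilon)\to0$ for each fixed $j,q$. Take a smooth $\chi:Y\to[0,1]$ supported in the interior of $\B$ with $\chi=1$ on $\frac12\B$. On the set $\mathcal U$ of smooth maps $u:\B\to E$ with $\|u(y)\|\leq d(y)$, define
\[
\mathcal Tu:=\mathcal G\big(\chi\,\cR(\cdot,u(\cdot))\big).
\]
By the chain rule and part 1, $\mathcal Tu$ is smooth and flat on $K$. From (\ref{eq:decay}), (\ref{eq:small}) and $d(e^{tL}y)\leq\|e^{tN}\|d(y)$, we obtain $\|\mathcal Tu(y)\|\leq Cc_{0,q}(\varepsilon)d(y)$ for one sufficiently large $q$. Likewise, the function
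\[
\kappa(t):=\|\Gamma(t)\|\sup\big\{\theta_t(y)\|D_u\cR(e^{tL}y,u)\| : y,\,e^{tL}y\in\B,\ \|u\|\leq d(e^{tL}y)\big\}
\]
decays faster than any power of $|t|$, and $\int\kappa\to0$ as $\varepsilon\to0$. We now fix $\varepsilon$ so that $\mathcal T\mathcal U\subset\mathcal U$ and $\int\kappa\leq\frac12$. Then $\mathcal T$ is a contraction in the supremum norm, and the iterates $u_i=\mathcal T^i0$ converge uniformly.

We show by induction on $j\geq1$ that $D^ju_i$ is bounded uniformly in $i$, without decreasing $\varepsilon$. For $\eta>0$ consider the norm $\|y\|_\eta=\sum_{l\geq0}\eta^{-l}\|N^ly\|$. In this norm $e^{tS}$ is isometric and $\|N\|_\eta\leq\eta$, so $\|e^{tL}\|_\eta\leq(1+\eta|t|)^{\dim Y}$. By dominated convergence there is $\eta=\eta(j)$ with
\[
\int_\R\kappa(t)\,\|e^{tL}\|_\eta^j\,dt\leq\tfrac34 .
\]
Let $a_i$ be the supremum over $\B$ of the norm of $D^ju_i$, as a multilinear map on $(Y,\|\cdot\|_\eta)$. The only term of $D^j(\mathcal Tu_i)$ that contains $D^ju_i$ is
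\[
\int_\R\Gamma(t)\,\theta_t(y)\,\big(\chi\,D_u\cR\,D^ju_i\big)(e^{tL}y)\,[e^{tL}\cdot,\ldots,e^{tL}\cdot]\,dt,
\]
and its norm is at most $\frac34a_i$. Each other term contains $\cR$ or one of its derivatives as a factor, and only lower derivatives of $u_i$. These terms are bounded independently of $i$ by (\ref{eq:decay}), (\ref{eq:small}) and the induction hypothesis. Thus $a_{i+1}\leq\frac34a_i+C_j$, and $(a_i)$ is bounded.

By the Arzel\`a--Ascoli theorem, the limit $u$ is smooth. So $u\in\mathcal U$ and $u=\mathcal Tu$. By part 1, $u$ is flat on $K$ and solves the equation on $\frac12\B$.
\end{proof}

We now include the hyperbolic directions. The third step below is the classical argument of Sternberg and Chen \cite{Sternberg,Chen}, written with wave operators as in \cite{Nelson}. We give it in full because center directions are present.

\begin{proposition}\label{prop:flat}
Let $L$ be any linear map on $Z$, and let $R$ be smooth near $0$ and flat on $K=Y\cap\ker N$. Then $\dot z=Lz+R(z)$ is locally linearizable.
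\end{proposition}

\begin{proof}
\emph{Step 1: orders zero and one along $Y$.} Consider $\Phi(y+w)=y+w+u_0(y)+u_1(y)w$, where $u_1(y):W\to Z$ is linear. This map solves (\ref{eq:conj}) up to an error $O(\|w\|^2)$ if
\begin{align*}
\cL u_0-Lu_0&=R(y+u_0),\\
\cL u_1-(Lu_1-u_1L|_W)&=DR(y+u_0)(\iota+u_1).
\end{align*}
Here $\iota:W\to Z$ is the inclusion and $\cL$ acts in the variable $y$. The right-hand side is flat on $K\times\{0\}$. Part 2 of Lemma \ref{lem:center} gives a solution $(u_0,u_1)$ that is flat on $K$. After this change of coordinates, $R$ is still flat on $K$, and both $R$ and $DR$ vanish on $Y$.

\emph{Step 2: higher orders along $Y$.} After rescaling, $R$ is defined near $\B\subset Y$. We look for a formal solution $z+\sum_{j\geq2}u_j(y)(w)$ of (\ref{eq:conj}), where $u_j(y):W\to Z$ is a homogeneous polynomial of degree $j$. The terms of degree $j$ in $w$ give
\[
\cL u_j-B_ju_j=v_j,\qquad (B_jh)(w)=Lh(w)-Dh(w)Lw .
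\]
Since $DR=0$ on $Y$, the function $v_j$ involves only $u_2,\ldots,u_{j-1}$. Each of its terms has a factor $D^iR(y)$, so it is flat on $K$. We solve these equations successively by part 1 of Lemma \ref{lem:center}, with right-hand sides $\chi v_j$ and $\chi$ as above. They then all hold on the same ball $\frac12\B$. Borel's lemma yields a change of coordinates after which $R$ is flat on $Y$ near $0$.

\emph{Step 3: terms that are flat on $Y$.} After rescaling and multiplying by a cutoff function, $R$ has compact support, is flat on $Y$, and satisfies $\|R(z)\|\leq\frac\gamma3\|w\|$. Choose a smooth $\sigma:W\setminus\{0\}\to[0,1]$, homogeneous of degree $0$, with $\sigma=1$ where $\|w^u\|\geq2\|w^s\|$ and $\sigma=0$ where $\|w^s\|\geq2\|w^u\|$. Then $\sigma R$ extends smoothly, is flat on $Y$, and is supported in the cone $\mathcal C=\{\|w^s\|\leq2\|w^u\|\}$.

Consider two fields $F_i=L+R_i$, $i=0,1$, with flows $\psi^i_t$. Suppose that the $R_i$ are compactly supported and flat on $Y$, that $\|R_i(z)\|\leq\frac\gamma3\|w\|$, and that $F_1-F_0$ is supported in $\mathcal C$. The space $Y$ is invariant under $\psi_t^0$. On $\mathcal C\setminus Y$ we have $\frac{d}{dt}\|w^u\|\geq\gamma\|w^u\|$ by (\ref{eq:adapted}), and on the boundary of this cone $\|w^s\|$ decreases. So $\mathcal C$ is positively invariant. Consequently, if $t\geq0$ and $\psi^0_{-t}(z)\in\mathcal C$, then this point has distance at most $3e^{-\gamma t}\|z\|$ from $Y$. It follows that every derivative of $F_1-F_0$, evaluated at $\psi^0_{-t}(z)$, decays faster than any exponential, locally uniformly in $z$.

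The maps $\Omega_t=\psi^1_t\circ\psi^0_{-t}$ satisfy
\[
\partial_t\Omega_t=\big(D\psi^1_t\cdot(F_1-F_0)\big)\circ\psi^0_{-t}.
\]
By Gronwall's inequality, each spatial derivative of the two flows grows at most exponentially in $|t|$. Hence $\Omega_t$ converges as $t\to\infty$, locally uniformly with all derivatives. The limit satisfies $\Omega\circ\psi^0_s=\psi^1_s\circ\Omega$, and $\Omega-\mathrm{Id}$ is flat on $Y$.

This conjugates $L$ to $L+\sigma R$ near $0$. The same argument with time reversed conjugates $L+\sigma R$ to $L+R$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:local}:} Apply Lemma \ref{lem:formal} and then Proposition \ref{prop:flat}. \hfill$\Box$\medskip

The local conjugacy describes a trajectory as long as all layers of (\ref{eq:cascade}) remain small. In the stable case it is global.

\begin{corollary}\label{cor:stable}
In Theorem \ref{thm:local}, assume that $f$ is complete on $\R^n$, that $0$ attracts every trajectory, and that all eigenvalues of $A$ have negative real part. Then (\ref{eq:cascade}) is globally linearizable, and $L$ has the same eigenvalues as $A$.
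\end{corollary}

\begin{proof}
Each added layer is a stable linear system whose input tends to zero. So the flow $\psi_t$ of (\ref{eq:cascade}) is complete and all its trajectories tend to $0$. We extend the local conjugacy in the usual way \cite{LM,KR}, by $z\mapsto\psi_{-t}(\Phi(e^{tL}z))$ for large $t$. This does not depend on $t$, and its smooth inverse is $e^{-tL}\circ\Phi^{-1}\circ\psi_t$ for large $t$.
\end{proof}

\subsection{Construction of globally linearizable extensions}

We now drop all stability assumptions. We call a map $\pi$ \emph{equivariant} if $\pi\circ e^{tL}=\varphi_t\circ\pi$ for all $t$. The first task is to obtain a globally defined equivariant submersion from a local one. Extension along trajectories is ambiguous when a trajectory visits the domain twice, and it gives nothing when a trajectory never visits the domain. The next lemma deals with both problems. The function $Q$ in its proof is modeled on the minimal length along a group orbit studied by Kempf and Ness \cite{KN}.

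\begin{lemma}\label{lem:global}
Let $f$ be a complete smooth vector field on a manifold $X$. Let $L$ be a linear map on $Z$ with $N^\nu=0$, where $\nu\geq1$. Suppose that a smooth submersion $\pi$ from a neighborhood of $0\in Z$ to $X$ satisfies $D\pi(z)Lz=f(\pi(z))$. Then there are a linear flow $e^{tL'}$ on a space $Z'$ of dimension $\dim Z+\nu\dim Y$ and a smooth equivariant submersion $\pi':Z'\to X$.
\end{lemma}

\begin{proof}
Let $Z'$ consist of the pairs $z=(p,w)$, where $w\in W$ and $p:\R\to Y$ solves $p^{(\nu+1)}=Np^{(\nu)}$. Such a $p$ is a polynomial of degree less than $2\nu$. Define
\[
e^{tL'}(p,w):=\big(e^{tS}p(t+\cdot),\,e^{tL}w\big),\qquad P(p,w):=p^{(\nu)}(0)+w .
\]
The map $P:Z'\to Z$ is onto and satisfies $Pe^{tL'}=e^{tL}P$. For $t\in\R$ and $s\geq1$ put
\[
\Psi(z,t,s):=\|e^{tL}w\|+\sum_{j=0}^{2\nu-1}s^{\,j-\nu+\frac12}\|p^{(j)}(t)\|,\qquad Q(z):=\inf_{t\in\R,\ s\geq1}\Psi(z,t,s).
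\]
The function $Q$ is invariant under the flow, positively homogeneous of degree one, and upper semicontinuous.

\emph{Step 1: an estimate between two visits.} Suppose that $\Psi(z,t_i,s_i)\leq c$ for $i=0,1$, and that $T=t_1-t_0\geq0$. We claim that for $t\in[t_0,t_1]$
\begin{equation}\label{eq:between}
\|p^{(\nu)}(t)\|\leq Cc\,(1+T)^{-\frac12},\qquad \|e^{tL}w\|\leq c\,\big(e^{-\gamma(t-t_0)}+e^{-\gamma(t_1-t)}\big),
\end{equation}
where $C$ does not depend on $z,t_i,s_i$. The second bound follows from (\ref{eq:adapted}). If $s_i\geq T$ for some $i$, Taylor's formula at $t_i$ gives $\|p^{(\nu)}(t)\|\leq cs_i^{-1/2}$, and the first bound follows. Otherwise $T>s_0,s_1\geq1$. Then the polynomial $\tilde p(\tau)=T^{\frac12-\nu}p(t_0+T\tau)$ has its derivatives of order $0,\ldots,\nu-1$ bounded by $c$ at $\tau=0$ and at $\tau=1$. By Hermite interpolation these values determine $\tilde p$ linearly. So $\|\tilde p^{(\nu)}\|\leq Cc$ on $[0,1]$, which again gives the first bound.

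\emph{Step 2: $Q$ is continuous.} We first show that
\begin{equation}\label{eq:null}
z_i\to z,\quad |t_i|\to\infty,\quad \sup_i\Psi(z_i,t_i,s_i)<\infty\qquad\Longrightarrow\qquad Q(z)=0 .
\end{equation}
By symmetry and passing to a subsequence, assume $t_i\to+\infty$. We apply (\ref{eq:between}) to $z_i$ on $[0,t_i]$ and pass to the limit. This gives $\deg p<\nu$, and $e^{tL}w\to0$ as $t\to\infty$. Letting first $s\to\infty$ and then $t\to\infty$ in $\Psi$ proves (\ref{eq:null}).

Now let $z_i\to z$ and $\Psi(z_i,t_i,s_i)\to c<\infty$. Lower semicontinuity follows if we show $Q(z)\leq c$. By (\ref{eq:null}) we may assume $t_i\to t$. If $(s_i)$ has a bounded subsequence, we use the continuity of $\Psi$. If $s_i\to\infty$, then $p^{(j)}(t)=0$ for $j\geq\nu$, and so $Q(z)\leq\|e^{tL}w\|\leq c$.

\emph{Step 3: extension to $\{Q<\varepsilon\}$.} If $\Psi(z,t,s)<\varepsilon$ for some $t,s$, put
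\[
\tilde\pi(z):=\varphi_{-t}\big(\pi(Pe^{tL'}z)\big).
\]
For small $\varepsilon$, estimate (\ref{eq:between}) shows that $Pe^{tL'}z$ stays in the domain of $\pi$ between any two such times. Hence $\tilde\pi(z)$ does not depend on the choice of $t$. Locally $t$ can be kept fixed, so $\tilde\pi$ is a smooth equivariant submersion on $\{Q<\varepsilon\}$.

\emph{Step 4: shrinking $Z'$ into $\{Q<\varepsilon\}$.} The group $\R\times(0,\infty)$ acts on the open set $O=\{Q>0\}$ by $z\mapsto\lambda e^{tL'}z$. This action is proper. Indeed, if $z_i$ and $\lambda_ie^{t_iL'}z_i$ converge in $O$, then $\lambda_i$ has a positive limit by continuity of $Q$, and $t_i$ is bounded by (\ref{eq:null}). The action is also free, since the group has no non-trivial compact subgroup.

So $O$ is a smooth principal bundle with fiber $\R^2$, and it has a smooth section $\Sigma$. Choose a smooth function $q$ on $\Sigma$ with $Q\leq q\leq2Q$, and extend it to $O$ by $q(\lambda e^{tL'}z)=\lambda q(z)$. Let $h:[0,\infty)\to[0,\varepsilon)$ be smooth with $h'>0$ and $h(s)=s$ near $0$. Define
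\[
\Lambda(z):=\frac{h(q(z))}{q(z)}\,z\ \text{ on }O,\qquad \Lambda(z):=z\ \text{ elsewhere}.
\]
Since $Q$ is continuous, $\Lambda$ is the identity near $Z'\setminus O$. On $O$ it changes only the coordinate $\lambda$, with positive derivative. Thus $\Lambda$ is a local diffeomorphism from $Z'$ into $\{Q<\varepsilon\}$ that commutes with the flow. We take $\pi'=\tilde\pi\circ\Lambda$.
\end{proof}

It remains to turn this submersion into a coordinate projection. We use two further states with $\dot a=0$ and $\dot b=a$. Where $a>0$, the ratio $b/a$ is a clock, so there we can modify the map freely.

\begin{theorem}\label{thm:global}
A smooth vector field $f$ on $\R^n$ has a globally linearizable extension if and only if it is complete and has a zero. If the Jacobian at some zero has index $k$, then at most $12k^2n+2$ added states are needed. If this zero is hyperbolic, $3kn+2$ suffice.
\end{theorem}

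\begin{proof}
A globally linearizable field is complete and has a zero, and both properties pass to subsystems.

Conversely, let $f$ be complete with $f(0)=0$. Theorem \ref{thm:local} with $r=3k-1$ gives a local submersion $\Pi\circ\Phi$ on a space of dimension $3kn$, and there $N^{4k-1}=0$. Lemma \ref{lem:global} then gives an equivariant submersion $\pi:Z'\to\R^n$ with $\dim Z'\leq12k^2n$. In the hyperbolic case $Y=\{0\}$ and $\dim Z'=3kn$.

\emph{Step 1: an open embedding.} On $V=\R^n\times Z'$ consider the map
\[
(\xi,z)\mapsto\big(\pi(z),\,z+D\pi(z)^T\xi\big).
\]
It maps $\{0\}\times Z'$ diffeomorphically onto the graph of $\pi$. Its derivative is invertible along this subspace, because $D\pi\,D\pi^T$ is invertible. As in the tubular neighborhood theorem, it is therefore an open embedding on a set $\{\|\xi\|<\delta(z)\}$ with $\delta>0$ smooth. We substitute $\delta(z)\xi/\sqrt{1+\|\xi\|^2}$ for $\xi$. This gives an open embedding $j:V\to V$ with
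\[
\Pi\circ j\circ e^{tL}=\varphi_t\circ\Pi\circ j,
\]
where from now on $L=0\oplus L'$.

\emph{Step 2: diffeomorphisms that agree with $j$ on large balls.} For $a>0$ let $V_a\subset V$ be the closed ball of radius $e^{1/a^2}$. Let $\chi$ be a compactly supported smooth function equal to $1$ on the unit ball, and put $\chi_a(v)=\chi(e^{-1/a^2}v)$.

There are diffeomorphisms $j_a$ of $V$, smooth in $a>0$, with $j_a=j$ on $V_a$. We recall the standard construction, see \cite{Palais}. Write $j=\alpha\circ g$ with $\alpha$ affine, $g(0)=0$ and $Dg(0)=\mathrm{Id}$. The maps $g_s(v)=g(sv)/s$ form a smooth path of open embeddings from $g_0=\mathrm{Id}$ to $g_1=g$. Consider the time dependent field that equals $\chi_a(v)\partial_sg_s(v)$ at the point $g_s(v)$ and vanishes outside $g_s(V)$. It is smooth and compactly supported, locally uniformly in $a$. Its time one map, followed by $\alpha$, is $j_a$.

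Next, let $F_a$ be the vector field on $V$ that equals $(f\circ\Pi,0)$ outside $j(V)$ and satisfies
\[
F_a(j(v))=\chi_a(v)\,Dj(v)Lv+(1-\chi_a(v))\,\big(f(\Pi j(v)),0\big).
\]
It is an extension of $f$ and depends smoothly on $a$. It is complete, since it agrees with a complete field outside a compact set. Let $\psi^a_t$ be its flow.

\emph{Step 3: gluing with the clock.} On $V\times\R^2$ take the linear flow $(v,a,b)\mapsto(e^{tL}v,a,b+ta)$, and define
\[
\Theta(v,a,b):=\begin{cases} j(v),&a\leq0,\\ \psi^a_{b/a}\big(j_a(e^{-(b/a)L}v)\big),&a>0.\end{cases}
\]
Let $v$ and $b$ range over a bounded set. For $|t|\leq|b|/a$ we have $\|e^{-tL}v\|\leq Ce^{C/a}$, so this piece of trajectory lies in $V_a$ when $a>0$ is small. On $V_a$ we have $j_a=j$, and $j$ conjugates $L$ to $F_a$. Hence $\Theta(v,a,b)=j(v)$ near $\{a=0\}$, and $\Theta$ is smooth. Since $\Pi\circ\psi_t^a=\varphi_t\circ\Pi$, the map $\Pi\circ\Theta$ is equivariant. Moreover, $(v,a,b)\mapsto(\Theta(v,a,b),a,b)$ is a diffeomorphism onto the open set
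\[
\mathcal O=\{(u,a,b)\in V\times\R^2: a>0\ \text{ or }\ u\in j(V)\}.
\]

Choose a smooth $\zeta\geq0$ on $V$ that is positive exactly on $j(V)$. Let $\vartheta(s)=e^{-1/s}$ for $s>0$ and $\vartheta(s)=0$ otherwise. Consider
\[
(u,a,b)\mapsto\Big(u,\ \int_1^a\frac{ds}{\zeta(u)+\vartheta(s)},\ b\Big).
\]
For fixed $(u,b)$, the variable $a$ ranges over $\R$ or over $(0,\infty)$. In both cases the integral maps this range increasingly onto $\R$. So this map is a diffeomorphism from $\mathcal O$ onto $V\times\R^2$.

The composition of the two maps is a diffeomorphism of $V\times\R^2$ whose first $n$ components are $\Pi\circ\Theta$. It transports the linear vector field to an extension of $f$ by $\dim Z'+2$ states.
\end{proof}

For example, the Lorenz system with its classical parameters is complete, and its Jacobian at the origin has three distinct non-zero real eigenvalues. It is therefore a subsystem of a globally linearizable system on $\R^{14}$.

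\begin{remark}
Theorem \ref{thm:global} gives $\varphi_t(x)=\Pi\Phi(e^{tL}\Phi^{-1}(x,x'))$ for all $t$, $x$ and all values $x'$ of the added states. With an affine flow in place of a linear one this would be trivial, because $(x,\tau)\mapsto(\varphi_\tau(x),\tau)$ conjugates a translation to $\dot x=f(x)$, $\dot\tau=1$. The content of the theorem is that the identity holds also near an equilibrium of the extension, where no such clock exists.
\end{remark}

\begin{remark}\label{rem:unbounded}
There is no conflict with the obstructions in \cite{KA,LOS}, because the extension need not have an invariant graph over $\R^n$. A forward bounded trajectory of a linear system approaches a quasi-periodic one. So the added states are unbounded along every trajectory of $f$ that does not approach a quasi-periodic trajectory.
\end{remark}

\subsection{A coordinate free formulation}

In \cite[Section 4.3]{SK}, a \emph{smooth factor system} is the image of a flow under an equivariant surjective submersion. In these terms our result holds on manifolds.

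\begin{corollary}
A smooth flow $(\varphi_t)_{t\in\R}$ on a connected manifold $X$ without boundary is a smooth factor system of a linear flow on a finite dimensional vector space if and only if it has a fixed point.
\end{corollary}

\begin{proof}
The image of the origin is a fixed point. Conversely, apply Theorem \ref{thm:local} in a chart around a fixed point, and then Lemma \ref{lem:global}. This gives an equivariant submersion $\pi:Z'\to X$ with open image $U$.

Diffeomorphisms isotopic to the identity act transitively on $X$, so countably many images of $U$ under such maps cover $X$. Concatenating isotopies, we find a smooth family of diffeomorphisms $h_a$ with $h_a=\mathrm{Id}$ for $a\leq1$ and $\bigcup_ah_a(U)=X$. On $Z'\times\R^2$, with $\dot a=0$ and $\dot b=a$, consider the map that equals $\pi(z)$ for $a<1$ and
\[
\varphi_{b/a}\circ h_a\circ\varphi_{-b/a}\circ\pi(z)
\]
for $a>0$. The two formulas agree on their overlap. They define an equivariant submersion, which is onto already on $\{b=0\}$.
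\end{proof}

\section{Size and regularity of linearizable extensions}

In this section we show that Theorem \ref{thm:local} cannot be improved much, even with nonlinear added dynamics chosen for the given $f$. If $F$ is a locally linearizable extension of $f$, then $\pi=\Pi\circ\Phi$ satisfies
\begin{equation}\label{eq:semi}
\cL\pi=f\circ\pi,\qquad \pi(0)=0,\qquad D\pi(0)\text{ is onto}.
\end{equation}
We obtain obstructions by restricting (\ref{eq:semi}) to generalized eigenspaces of $L$.

\subsection{The number of added states}

Both systems in the next theorem satisfy the assumptions of Corollary \ref{cor:stable}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item Let $n\geq3$. The system
\begin{equation}\label{eq:lower1}
\dot x=-x,\qquad \dot u=-2u+\|x\|^2,\qquad \dot v=-4v+u^2
\end{equation}
on $\R^{n-2}\times\R\times\R$ has a diagonal Jacobian at $0$. Each of its locally linearizable extensions has at least $2n-5$ added states.
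\item Let $1\leq k<n$. The system
\begin{equation}\label{eq:lower2}
\dot x=-x,\qquad \dot u_1=-2u_1+\|x\|^2,\qquad \dot u_j=-2u_j+u_{j-1}\quad(2\leq j\leq k)
\end{equation}
on $\R^{n-k}\times\R^k$ has a Jacobian of index $k$ at $0$. Each of its locally linearizable extensions has at least $(n-k)\lceil k/2\rceil$ added states.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p$ be the dimension of $x$, and let $\xi$ be the $x$-component of $D\pi(0)$. Put $E_j=\ker(L+\mathrm{Id})^j$ and $E=\bigcup_jE_j$. On $E$ we have $L=-\mathrm{Id}+N$. From $\xi L=-\xi$ we get $\xi(E)=\R^p$ and $\xi(NE)=0$. The number of Jordan blocks of $N|_E$ of length greater than $j$ is $\dim E/(E_j+NE)$, which is at least $p-\dim\xi(E_j)$. Hence
\begin{equation}\label{eq:count}
\dim E\geq\sum_{j\geq0}\big(p-\dim\xi(E_j)\big).
\end{equation}
On homogeneous polynomials of degree $d$ on $E$ we have $\cL=\cN-d$, with $\cN$ nilpotent. So $\cL+l$ is invertible in every degree $d\neq l$. We denote the Taylor series of the components of $\pi|_E$ by the names of the states. By (\ref{eq:semi}), $x=\xi$ is linear, $u$ and the $u_j$ are homogeneous quadratic, and $v$ is homogeneous quartic.

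1. Here
\[
\cN u=\|\xi\|^2,\qquad \cN v=u^2 .
\]
Since $\cN u$ vanishes on $E_1$, we have $\xi(E_1)=0$. We claim that $\dim\xi(E_2)\leq2$. Otherwise choose $e_1,e_2,e_3\in E_2$ with orthonormal images under $\xi$, and substitute $z=\sum_i(a_ie_i+b_iNe_i)$. Then $\cN$ becomes $\sum_ia_i\partial_{b_i}$ and $\|\xi\|^2$ becomes $\|a\|^2$. The first equation forces
\[
u=\langle a,b\rangle+\sigma(a,b)+q(a)
\]
with a skew-symmetric form $\sigma$ and a quadratic form $q$.

A skew-symmetric form on $\R^3$ vanishes on some plane. We restrict $a$ and $b$ to this plane and use orthonormal coordinates on it. Let $a_1v_1(b)+a_2v_2(b)$ be the part of $v$ that is linear in $a$. The terms of $\cN v=u^2$ that are quadratic in $a$ give
\[
\partial_1v_1=b_1^2,\qquad \partial_2v_2=b_2^2,\qquad \partial_2v_1+\partial_1v_2=2b_1b_2 .
\]
Applying $\partial_1\partial_2$ to the last equation and using the first two yields $0=2$. This proves the claim, and (\ref{eq:count}) gives $\dim E\geq3p-2$.

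The numbers $-2$ and $-4$ are eigenvalues of $L$ as well. Suppose that $-2$ is simple, and let $s$ be a coordinate on its eigenspace. On this line the Taylor series satisfy $x=0$ and $u=cs$ with $c\neq0$. The coefficient of $s^2$ in $-2sv'=-4v+c^2s^2$ then gives $c=0$, a contradiction. So the extension has dimension at least $(3p-2)+2+1=3n-5$.

2. Here $\cN^ku_k=\|\xi\|^2$. For $z\in E_j$, the function $t\mapsto u_k(e^{tN}z)$ is a polynomial of degree at most $2(j-1)$, and its $k$-th derivative at $0$ is $\|\xi(z)\|^2$. So $\xi(E_j)=0$ for $j\leq\lceil k/2\rceil$. By (\ref{eq:count}), $\dim E\geq p+p\lceil k/2\rceil$. The eigenvalue $-2$ contributes at least $k$ further dimensions.
\end{proof}

Thus, for diagonalizable Jacobians and $n\geq3$, the number of added states needed for local linearization in the worst case lies between $2n-5$ and $2n$. For index $k\leq n/2$ it lies between $kn/4$ and $(3k-1)n$. The lower bounds apply to globally linearizable extensions too, since $0$ is the only equilibrium of (\ref{eq:lower1}) and (\ref{eq:lower2}).

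\subsection{Analytic conjugacies}

Euler's divergent series shows that smooth cannot be replaced by analytic in Theorems \ref{thm:local} and \ref{thm:global}.

\begin{proposition}
The system $\dot x=x^2$, $\dot u=-u+x^2$ has no extension that is locally linearizable by a real analytic map.
\end{proposition}

\begin{proof}
Suppose that $\pi=(x,u)$ is an analytic solution of (\ref{eq:semi}), and restrict it to the generalized kernel of $L$. There $\cN x=x^2$, $(\cN+1)u=x^2$ and $Dx(0)\neq0$. The formal series $h(s)=\sum_{j\geq2}(-1)^j(j-1)!\,s^j$ solves $s^2h'+h=s^2$. Hence $(\cN+1)(u-h(x))=0$. Since $\cN+1$ is invertible in each degree, $u=h(x)$ as formal series. On a line through $0$ on which $Dx(0)$ does not vanish, $x$ is an analytic coordinate. So $h$ converges, which is false.
\end{proof}

\section{Conclusion}

We have described the subsystems of smoothly linearizable systems. Near an equilibrium they are all smooth vector fields, and a linear filter determined by the Jacobian provides the extension. Globally they are the complete smooth vector fields with a zero. Local linearizability passes to subsystems when the Jacobian of the whole system is diagonalizable, and Jordan blocks are what allows this to fail.

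For the approach of \cite{SK}, which searches for principal eigenfunctions in small subsystems, this marks a limit. At a resonance, a smooth principal eigenfunction may exist only after downstream states are included, as in (\ref{eq:example}). Conversely, for a stable system as in Corollary \ref{cor:stable}, including linearly filtered copies of the state always produces smooth linearizing coordinates. These are existence statements. By Remark \ref{rem:unbounded}, the global extension does not give a linear model of chaotic motion on a compact set.

We do not know the exact number of added states needed in the worst case, either locally or globally. It also remains open which analytic vector fields have an analytically linearizable extension.

\end{document}
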